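# Membership Grades as Memory: State-Based Control of Partially Observed Max-Min Fuzzy Discrete Event Systems

Claude

*Autonomous unpublished manuscript*

*Abstract*— A fuzzy state feedback controller has no memory of its own, but it can lower the membership grades of the state slightly and read them back later. We determine the power of this mechanism for fuzzy discrete event systems modeled by max-min automata. We first show that, under full observation and equal uncontrollable degrees, state feedback approximates every controllable fuzzy language uniformly. We then allow arbitrary degrees and any number of memoryless controllers with semialgebraic sensors, fused by minimum, and describe their closed-loop behaviors exactly by strategies over a finite alphabet. For rational data, this makes the existence of controllers decidable for every μ-calculus specification over semialgebraic predicates, including state avoidance, nonblocking, and stabilization. This is so even though all solutions may need infinitely many grades. For max-min sensors and threshold predicates the problem is 2EXPTIME-complete, and doubly exponentially many grades suffice whenever finitely many do. Finally, we prove that partially observed stabilization becomes undecidable when total effectiveness must exceed total cost.

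## I. INTRODUCTION

A DISCRETE event system (DES) can be controlled in two ways. A supervisor chooses the enabled events from the string of past events [17], whereas a state feedback controller chooses them from the present state [18] or from a measurement of it [23]. For a crisp finite plant the second technique is the weaker one. Its synthesis problems are decidable simply because there are only finitely many controllers.

Lin and Ying [12] introduced fuzzy DESs, whose states are vectors of membership grades and whose events are matrices. Their event-based theory now covers controllability [4], [15], partial observation and decentralized control [5], [16], supremal sublanguages [22], and simulation equivalence [8].

The state-based theory used here is due to Cao, Ying, and Chen [6]; see [13] for another treatment. Their controller assigns a degree to each event, and the next state is truncated at that degree. They characterized reachability, controllability, and stabilizability under full observation, and found that state feedback and event feedback are not equivalent. Among the problems they left open are state-based control under partial observation and optimal control with cost and effectiveness.

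These problems may appear finite. A max-min automaton reaches finitely many fuzzy states, and one expects a controller to need only the grades in the data, with perhaps one more between any two of them. This expectation is false. A truncation remains in the state, so a controller can use its exact value to remember what it has seen. We establish the following results.

1. Under full observation and equal uncontrollable degrees, the controllable languages are exactly the uniform limits of state feedback languages. For arbitrary degrees we give a condition for approximability that is sufficient, and is necessary for finite-valued languages in general position (Theorem 1).
2. For any number of semialgebraic sensors, with commands fused by minimum, the closed-loop behaviors are exactly those of certain *recording strategies* over a finite alphabet (Theorem 2).
3. In the same setting, with rational data, synthesis is decidable for all μ-calculus specifications over semialgebraic predicates. For max-min sensors and threshold predicates it is 2EXPTIME-complete (Theorems 3 and 4).
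4. Under partial observation, stabilization with a constraint on cost and effectiveness is undecidable (Theorem 5).

Items 2 and 3 are the main results. We know of no earlier decision procedure for partially observed state-based control with graded commands.

Hiding information in small perturbations of a real control signal is an old idea in decentralized stochastic control, due to Bismut [3] and to Sandell and Athans [21]; see also [14]. Here the stored number can only decrease, and only some events can change it. It can also be erased by the plant, hidden from a sensor, or overwritten by another controller. The main task is to describe exactly what survives these restrictions. Our use of tree automata follows work on partially observed crisp systems [2] and relies on a theorem of Vardi [27]. The hardness proof adapts the hidden-cell technique from games and planning with incomplete information [19], [20].

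Section II fixes the model, and Section III compares state feedback with event feedback. Section IV describes the behaviors attainable under partial observation. Sections V and VI treat synthesis and optimal stabilization, and Section VII concludes. The proofs are collected in the Appendix.

## II. BACKGROUND

### A. Fuzzy DESs and Controllable Languages

We use the model of [6], omitting its tildes. The symbols $\vee$ and $\wedge$ denote maximum and minimum. A *fuzzy state* is a nonzero vector in $[0,1]^n$, and $Q$ is the set of fuzzy states.

A *plant* $G$ consists of an initial state $q_0\in Q$ and a finite set $E$ of events. Each event $a$ has an *uncontrollable degree* $u(a)\in[0,1]$ and an $n\times n$ matrix over $[0,1]$, also written $a$. Put
$$(q\circ a)(j)=\bigvee_i\big(q(i)\wedge a(i,j)\big),\qquad(\alpha\cdot q)(j)=\alpha\wedge q(j),\qquad h(q)=\bigvee_j q(j).$$
We call $h(q)$ the *height* of $q$.

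For $s\in E^*$ let $x_s=q_0\circ s$ and $L_G(s)=h(x_s)$. The empty string is $\epsilon$. Let $\Gamma_G$ consist of $0$, $1$, the degrees $u(a)$, and all entries of $q_0$ and of the events. Every entry of $x_s$ belongs to $\Gamma_G$, so the set $X$ of nonzero vectors $x_s$ is finite.

A map $K:E^*\to[0,1]$ with $K(\epsilon)=h(q_0)$ is a *controllable language* if, for all $s$ and $a$,
$$K(s)\wedge u(a)\wedge L_G(sa)\le K(sa)\le K(s)\wedge L_G(sa).\tag{1}$$
These are the closed-loop languages of event feedback supervisors [4], [15], except that we give $\epsilon$ the grade $h(q_0)$ instead of $1$.

### B. Sensors, Controllers, and Specifications

There are $d\ge1$ control sites. Site $i$ has a *sensor* $M_i:Q\to\mathbb R^{r_i}$. Sensors are assumed *semialgebraic*, that is, their graphs are Boolean combinations of polynomial inequalities. This includes quantizers and centroid defuzzifiers. It also includes the *max-min sensors* $M_i(q)=q\circ C_i$, where $C_i$ is a matrix over $[0,1]$. The identity, coordinate projections, and the *height sensor* $h$ are all max-min sensors. Outputs are tagged with their site, and $Y$ denotes the disjoint union of the output spaces.

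*Definition 1:* A *controller* is any map $f:Y\times E\to[0,1]$ with $f(y,a)\ge u(a)$. Its values are called *commands*. Its closed-loop states are $q_\epsilon=q_0$ and
$$q_{sa}=\Big(\bigwedge_{i=1}^d f(M_i(q_s),a)\Big)\cdot(q_s\circ a),$$
with $q_{sa}=0$ if $q_s=0$. Its language is $L_f(s)=h(q_s)$.

Thus each site acts only on its own present output. *Full observation* means $d=1$ and $M_1(q)=q$, and gives the fuzzy state feedback controller of [6].

Write $\lambda_s=L_f(s)$. Truncation commutes with $\circ$, and $\alpha\cdot x=(\alpha\wedge h(x))\cdot x$. Hence, as in [6, Lemma 1], whenever $\lambda_s>0$,
$$q_s=\lambda_s\cdot x_s,\qquad \lambda_{sa}=\lambda_s\wedge h(x_{sa})\wedge\bigwedge_{i=1}^d f(M_i(q_s),a).\tag{2}$$

Fix finitely many semialgebraic *predicates* $P_j\subseteq Q$, and put $\ell(q)=\{j:q\in P_j\}$. A *threshold predicate* is a Boolean combination of conditions $q(i)\ge c$ and $q(i)>c$. Every finite set of fuzzy states is one.

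The *behavior* $T_f$ is the tree $\{s:\lambda_s>0\}$, with $s$ labeled by $\ell(q_s)$. Its paths from the root are *trajectories*. A *specification* is a modal μ-calculus formula [10] built from the predicates and the modalities $\langle a\rangle$ and $[a]$. A controller meets it if it holds at the root of $T_f$. Writing $\Diamond$ and $\Box$ for some successor and all successors, we have the following examples:

- state avoidance, or staying in $P$: $\nu Z.(P\wedge\Box Z)$;
- nonblocking with marked set $P$: $\nu Z.\big((\mu W.(P\vee\Diamond W))\wedge\Box Z\big)$;
- stabilization to $N$: $\mu Z.\big((\nu W.(N\wedge\Box W))\vee(\Diamond\mathrm{true}\wedge\Box Z)\big)$.

The last formula says that every maximal trajectory reaches a state from which only states of $N$ are reachable. For a finite closed loop, this is the attractor condition of [6] on the reachable part. For an infinite closed loop acyclicity does not imply convergence, so we require convergence directly.

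In algorithmic statements, all grades and polynomial coefficients are rational, and the plant is given by its matrices.

## III. APPROXIMATING EVENT FEEDBACK BY STATE FEEDBACK

In this section observation is full. Let $K$ be controllable, and let $p_s=K(s)\cdot x_s$ be the state that $K$ prescribes after $s$. On the support of $K$, define the *record* $r(s)$ by $r(\epsilon)=\epsilon$ and
$$r(sa)=\begin{cases}r(s)\,(p_s,a),&K(sa)>u(a),\\ r(s),&K(sa)\le u(a)\text{ and }K(sa)=K(s),\\ \epsilon,&K(sa)\le u(a)\text{ and }K(sa)<K(s).\end{cases}$$
In the first case there is room to perturb the grade. In the second an earlier perturbation survives, and in the third it is erased.

*Definition 2:* The language $K$ is *record-consistent* if, for $s,t$ in its support, the equalities $r(s)=r(t)$ and $p_s=p_t$ imply $K(sa)=K(ta)$ for all $a$. It is *in general position* if it takes finitely many values and $K(s)\notin\Gamma_G$ whenever $0<K(s)<L_G(s)$.

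The consistency of [6, Definition 5] compares strings that lead to the same state. Record-consistency compares them only if their records also agree.

*Theorem 1:* Let $K$ be a controllable language, and let observation be full.

1. If $K$ is record-consistent, then for each $\eta>0$ there is a controller $f$ such that $L_f$ and $K$ have the same support and $K-\eta\le L_f\le K$.
2. If $K$ is in general position and $\inf_f\sup_s|L_f(s)-K(s)|=0$, then $K$ is record-consistent.

*Proof:* Deferred to the Appendix. ∎

*Corollary 1:* If observation is full and all events have the same uncontrollable degree, then the uniform closure of the set of languages $L_f$ is the set of all controllable languages.

*Proof:* Deferred to the Appendix. ∎

No regularity is assumed of these languages. The hypothesis on degrees cannot be dropped. Take $q_0=[1]$, two events $a,b$ with matrix $[1]$, and $u(a)=0$, $u(b)=1$. The crisp language $a^*b^*$ is controllable and in general position, but the strings $\epsilon$ and $b$ violate record-consistency.

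## IV. CLOSED-LOOP BEHAVIORS UNDER PARTIAL OBSERVATION

We first show that no finite set of commands is adequate in general.

*Example 1:* Let $n=4$ and $q_0=[1,0,0,0]$. There are two events, with
$$a(1,2)=a(2,1)=b(1,3)=b(2,4)=1$$
and all other entries zero. Let $u(a)=u(b)=0.2$, and use the height sensor. The closed loop must stay in
$$P=\{q:\ q(3)\in\{0\}\cup[0.8,1],\ \ q(4)\le0.4\}.$$

Let $f$ be a solution and let $\alpha_i=L_f(a^i)$. Neither event can be disabled. For even $i$ we therefore need $\alpha_i\wedge f(\alpha_i,b)\ge0.8$. Since the sequence $(\alpha_i)$ is nonincreasing, all its terms are at least $0.8$. For odd $i$ we then need $f(\alpha_i,b)\le0.4$. It follows that $\alpha_{i+1}<\alpha_i$, so $f(\alpha_i,a)=\alpha_{i+1}$ for every $i$.

Every solution thus has infinite range. One solution is given by $\alpha_i=0.8+0.2/(i+1)$, with $f(\alpha_i,b)=1$ for even $i$ and $f(\alpha_i,b)=0.2$ for odd $i$.

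We now construct a finite alphabet in which every controller can be described. A *curve* is a function
$$m_{i,x}(\lambda)=M_i(\lambda\cdot x),\qquad 0<\lambda\le1,$$
where $1\le i\le d$ and $x\in X$. A finite subset of $[0,1]$ containing $0$ and $1$ divides $[0,1]$ into linearly ordered *cells*. These are its *points* and the open intervals between consecutive points, which we call *gaps*.

*Lemma 1:* There are finite sets $\Gamma_G\subseteq\Gamma_0\subseteq\Gamma\subseteq[0,1]$ with the properties below. Here $Y_0$ is the finite set of outputs $y$ such that some curve is constantly $y$ on some gap of $\Gamma_0$.

- (A1) On each gap of $\Gamma_0$, every curve is constant or injective.
- (A2) On each gap of $\Gamma_0$, any two curves agree everywhere or nowhere.
- (A3) On each gap of $\Gamma_0$, the label $\ell(\lambda\cdot x)$ is constant for each $x\in X$.
- (A4) Each gap of $\Gamma_0$ contains exactly $|Y_0||E|$ points of $\Gamma$.
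- (A5) Let $c\in\Gamma\setminus\Gamma_0$, and let the curve $m$ be injective on the gap of $\Gamma_0$ containing $c$. Then $m(c)\notin Y_0$, and $m(c)\ne m'(c')$ for all curves $m'$ and all $c'\in\Gamma\setminus\{0,c\}$.

For rational data these sets are computable.

*Proof:* Deferred to the Appendix. ∎

From now on, cells are cells of $\Gamma$ unless stated otherwise. For a cell $I\ne\{0\}$, the *observation* $o_i(x,I)$ is the restriction of $m_{i,x}$ to $I$. If it is constant, we call it *static* and identify it with its value in $Y$. Otherwise it is an injective function on a gap, and we call it *readable*. A static observation made on a gap belongs to $Y_0$.

Let $O$ be the finite set of observations. Put $\Delta=O\times E$, and fix a linear order on $\Delta$.

*Definition 3:* A *recording strategy* $\sigma$ assigns to each nonempty word $w$ over $\Delta$ a cell $J(w)$ and a rank in $\{1,\dots,|\Delta|\}$, subject to two conditions.

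- (S1) If the last letter of $w$ is $(o,a)$, then $J(w)\subseteq[u(a),1]$.
- (S2) If $w$ is a single letter $(y,a)$ with $y\in Y_0$, then $J(w)$ is a point.

The *key* of $w$ is the triple consisting of its cell, its rank, and its last letter. Keys are ordered lexicographically. A nonempty word is *live* if the cells of all its nonempty prefixes, including itself, are gaps.

A strategy acts on *configurations* $(x,I,\rho)$, where $x\in X$, $I$ is a nonzero cell, and $\rho\in\Delta^*$. The initial configuration is $(q_0,\{h(q_0)\},\epsilon)$. For an event $a$, site $i$ has the observation $o_i=o_i(x,I)$ and consults the *address*
$$w_i=\begin{cases}(o_i,a),&o_i\text{ static},\\ \rho\,(o_i,a),&o_i\text{ readable}.\end{cases}$$
Let $w$ be the address with the least key, and put
$$I'=\min\{I,\ J(w),\ \{h(x\circ a)\}\}.$$
If $I'=\{0\}$, the event does not occur. Otherwise the next configuration is $(x\circ a,I',\rho')$, where
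$$\rho'=\begin{cases}\epsilon,&I'\text{ is a point},\\ w,&I'\text{ is a gap and }I'=J(w),\\ \rho,&I'\text{ is a gap and }I'<J(w).\end{cases}\tag{3}$$

Intuitively, $I$ locates the height of the state and $\rho$ is the message stored in its exact value. A site with a static observation cannot read the message. When several sites write, only the least command leaves a trace.

The behavior $T_\sigma$ is the tree of strings that occur. A string leading to $(x,I,\rho)$ has the label $\ell(\lambda\cdot x)$ for $\lambda\in I$, which is well defined by (A3).

*Theorem 2:* For any plant and any finite families of semialgebraic sensors and predicates, the behaviors of controllers are exactly the behaviors of recording strategies. The behaviors of controllers with finite range are exactly those of strategies with finitely many live words.

*Proof:* Deferred to the Appendix. ∎

One special case has a simple description. Call a plant *crisp* if $\Gamma_G=\{0,1\}$. Let $E_c=\{a:u(a)=0\}$, and let $\pi:E^*\to E_c^*$ erase all other events. An *$E_c$-supervisor* is a map $S:E_c^*\to2^{E_c}$. Its language $L(S)$ contains $\epsilon$. It contains $sa$ exactly when $s\in L(S)$, $x_{sa}\ne0$, and either $a\notin E_c$ or $a\in S(\pi(s))$.

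*Proposition 1:* For a crisp plant with the height sensor as its only sensor, the supports of the languages $L_f$ are exactly the languages $L(S)$. If $S(w)=\emptyset$ for all but finitely many $w$, then $f$ can be chosen with finite range.

*Proof:* Deferred to the Appendix. ∎

With commands in $\{0,1\}$, this sensor always reads $1$. With graded commands, it gives perfect recall of the controllable events.

## V. SYNTHESIS AND ITS COMPLEXITY

A recording strategy is a finitely labeled tree. Rule (3) moves in that tree by staying in place, descending to a child, or returning to the root. This leads to a decision procedure.

*Theorem 3:* Given a plant, semialgebraic sensors and predicates, all with rational data, and a μ-calculus specification, the following questions are decidable:

1. whether some controller meets the specification;
2. whether some controller with finite range meets it.

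For max-min sensors and threshold predicates, both questions are in 2EXPTIME, with the number of sites part of the input. In that case, if the second answer is positive, there is a solution whose range has size at most doubly exponential in the input length.

*Proof:* Deferred to the Appendix. ∎

Both doubly exponential bounds are needed.

*Theorem 4:* Consider crisp plants with only the height sensor, and stabilization to a threshold predicate.

1. Both questions of Theorem 3 are 2EXPTIME-hard.
2. For each $k\ge1$ there is an instance with $O(k^2)$ crisp states and $O(k)$ events that has a solution with finite range, and in which every solution uses at least $2^{2^k}$ different commands.

*Proof:* Deferred to the Appendix. ∎

*Remark 1:* Decentralized nonblocking control by event feedback is undecidable even for crisp plants [25], [26]. Our controllers also have unbounded memory, but they share a single record and have no private ones. This is why one tree suffices in Theorem 3.

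*Remark 2:* The second question of Theorem 3 is the relevant one when measurements are inexact. A controller with finite range reaches finitely many states, by (2). It can be made constant near each of their outputs, and then it tolerates small measurement errors. Conversely, if the sensors are bounded and a controller tolerates all sufficiently small measurement errors, composing it with a fine quantizer gives a solution with finite range.

Theorem 3 also measures the distance between the two control techniques, without a general position assumption.

*Corollary 2:* For rational data, max-min sensors, and a language $K$ generated by a max-min automaton, the number $\inf_f\sup_s|L_f(s)-K(s)|$ is rational and can be computed exactly.

*Proof:* Deferred to the Appendix. ∎

## VI. OPTIMAL STABILIZATION

Suppose that each event has an integer *gain*, equal to its effectiveness minus its cost. A controller *stabilizes to $N$ profitably* if it stabilizes to $N$ and every maximal trajectory has positive total gain when it first enters $N$. This is the threshold version of maximizing the worst-case gain.

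If commands are confined to a given finite set, the question can be settled by examining finitely many finite closed loops. Without that restriction it cannot be settled algorithmically.

*Theorem 5:* It is undecidable whether a crisp plant with only the height sensor can be stabilized profitably to a given threshold predicate. This remains true if the controller must have finite range.

*Proof:* Deferred to the Appendix. ∎

## VII. CONCLUSION

For max-min plants, the new states created by graded control serve as a shared memory. We have described that memory exactly for semialgebraic sensors and minimum fusion. The description decides partially observed synthesis for μ-calculus specifications, while the same memory makes optimal stabilization undecidable.

The results assume that commands are applied exactly and that grades do not drift. Noise in the grades themselves would need a different analysis. Theorem 1 concerns approximation, so it does not settle the question in [6] of when the set of states $p_s$ is exactly controllable. Theorem 5 uses partial observation and gains of both signs, and says nothing about optimal control when either is absent.

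## APPENDIX
## PROOFS

*Proof of Theorem 1:* By (1),
$$K(sa)\le u(a)\quad\Longrightarrow\quad K(sa)=K(s)\wedge u(a)\wedge h(x_{sa}).\tag{4}$$
Consequently, $r(s)=\epsilon$ implies $K(s)\in\Gamma_G$.

1) For a record $\rho=\rho'(p,a)$ that occurs, put $\kappa(\rho)=K(sa)$, where $r(s)=\rho'$ and $p_s=p$. Record-consistency makes this independent of $s$. By induction, $K(t)=\kappa(r(t))$ whenever $r(t)\ne\epsilon$. Hence there are finitely many records of each length.

Let $\gamma(\rho)$ be the largest element of $\Gamma_G$ strictly below $\kappa(\rho)$. In order of length, choose pairwise distinct numbers $v(\rho)$ such that
$$(\kappa(\rho)-\eta)\vee\gamma(\rho)<v(\rho)<\kappa(\rho),$$
and such that $v(\rho)<v(\rho')$ if $\rho'\ne\epsilon$. This is possible because $\kappa(\rho)\le\kappa(\rho')$, so the lower bound for $\rho$ is at most the lower bound for $\rho'$. Note that $v(\rho)\notin\Gamma_G$ and $v(\rho)>u(a)$.

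For $s$ in the support of $K$, put $\mu_s=v(r(s))$ if $r(s)\ne\epsilon$, and $\mu_s=K(s)$ otherwise. We claim that $\mu_s\cdot x_s$ determines $r(s)$ and $p_s$. If its height $\mu_s$ is in $\Gamma_G$, then $r(s)=\epsilon$ and the vector is $p_s$. Otherwise the height determines $r(s)$, and hence $K(s)$. No entry of $x_s$ lies in $[\mu_s,K(s))$, so raising the maximal entries to $K(s)$ recovers $p_s$.

By record-consistency we may therefore define
$$f(\mu_s\cdot x_s,a)=\begin{cases}v(r(sa)),&K(sa)>u(a),\\ u(a),&K(sa)\le u(a),\end{cases}$$
with $f=1$ elsewhere. We show by induction that $\lambda_s=\mu_s$ on the support of $K$ and $\lambda_s=0$ outside it. This holds for $\epsilon$, and zero values persist. So assume $\lambda_s=\mu_s>0$.

If $K(sa)>u(a)$, then $v(r(sa))$ is below both $\mu_s$ and $h(x_{sa})$, and (2) gives $\lambda_{sa}=\mu_{sa}$. Otherwise put $c=u(a)\wedge h(x_{sa})\in\Gamma_G$. Then $\lambda_{sa}=\mu_s\wedge c$, and $K(sa)=K(s)\wedge c$ by (4). If $c\ge K(s)$, the record and both grades are unchanged. If $c<K(s)$, then $c<\mu_s$, so $\lambda_{sa}=c=K(sa)$, and either $c=0$ or the record is erased. This proves 1).

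2) Let $D$ be the union of $\Gamma_G$ and the range of $K$. Choose $\eta>0$ so that distinct elements of $D$ differ by more than $2\eta$. Choose $f$ with $|\lambda_s-K(s)|<\eta$ for all $s$.

For $s$ in the support of $K$, the state $q_s$ is obtained from $p_s$ by replacing its maximal entries with $\lambda_s$. Indeed, entries of $x_s$ below $K(s)$ are below $\lambda_s$. If $K(s)=h(x_s)$, the remaining entries equal $h(x_s)\ge\lambda_s$. If $K(s)<h(x_s)$, then $K(s)\notin\Gamma_G$, and the remaining entries exceed $K(s)+\eta$.

Now consider a step with $0<K(sa)\le u(a)$.

- If $K(sa)<K(s)$, then $K(sa)\in\Gamma_G$ by (4). General position gives $K(sa)=h(x_{sa})$. This number is at most $u(a)$ and less than $\lambda_s$, so $\lambda_{sa}=K(sa)$.
- If $K(sa)=K(s)\in\Gamma_G$, then $\lambda_s\le h(x_s)=K(s)\le u(a)\wedge h(x_{sa})$. Thus $\lambda_{sa}=\lambda_s$.
- If $K(sa)=K(s)\notin\Gamma_G$, then $K(s)<u(a)\wedge h(x_{sa})$. The same inequality holds for $\lambda_s$, so again $\lambda_{sa}=\lambda_s$.

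It follows that $\lambda_s=K(s)$ if $r(s)=\epsilon$. If $r(s)=\rho(p,a)$, then $\lambda_s=\lambda_{s'a}$ for a prefix $s'a$ of $s$ with $r(s')=\rho$ and $p_{s'}=p$.

Induction on the length of the record now shows that $r(s)=r(t)$ and $p_s=p_t$ imply $\lambda_s=\lambda_t$, and hence $q_s=q_t$. Then $\lambda_{sa}=\lambda_{ta}$ for every $a$. Thus $|K(sa)-K(ta)|<2\eta$, and these two grades are equal. ∎

*Proof of Corollary 1:* Each $L_f$ satisfies (1) by (2), and (1) is preserved under limits. For the converse, let $u_0$ be the common degree. By Theorem 1 it suffices to show that every controllable $K$ is record-consistent.

Suppose $r(s)=r(t)$ and $p_s=p_t$, so that $K(s)=K(t)$. If this grade exceeds $u_0$, every step of $s$ and $t$ was recorded, and $s=t$. Otherwise (1) gives $K(sa)=h(p_s\circ a)=K(ta)$. ∎

*Proof of Lemma 1:* A semialgebraic subset of the line is a finite union of points and intervals. A semialgebraic real function of one variable is constant or strictly monotone on each interval of some finite partition [9]. Apply these facts to the coordinates of the curves, to the sets where two curves agree, and to the sets $\{\lambda:\lambda\cdot x\in P_j\}$. Adding all resulting endpoints to $\Gamma_G$ gives a set $\Gamma_0$ satisfying (A1)–(A3).

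Add the points required by (A4) one at a time. When adding $c$ to a gap of $\Gamma_0$, require that every curve injective on that gap take at $c$ a value outside $Y_0$ and different from all curve values at the nonzero points already present. Only finitely many $c$ are excluded, so $c$ can be rational. At a point added later, each curve takes either a value in $Y_0$ or a value chosen to avoid the earlier ones. This gives (A5).

For rational data the endpoints are algebraic, and all steps are effective by quantifier elimination [24]. ∎

*Proof of Theorem 2:* We first record three properties of every reachable configuration $(x,I,\rho)$.

- (i) The word $\rho$ is empty exactly when $I$ is a point.
- (ii) If $\rho\ne\epsilon$, then $\rho$ is live and $J(\rho)=I$.
- (iii) Every consulted address whose cell is a gap is a child of $\rho$.

Property (iii) follows from (i). Indeed, if $I$ is a point, all addresses have length one. If $I$ is a gap, the static observations lie in $Y_0$, and (S2) applies to them. Properties (i) and (ii) hold initially, and by (iii) they are preserved by (3).

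*From a strategy to a controller.* List the live words by increasing length and, within each length, by decreasing key. In this order choose $v(\rho)\in J(\rho)$ so that:

- $v(\rho)$ is smaller than every value already chosen in the same gap;
- for each readable $o$ with domain $J(\rho)$, the output $o(v(\rho))$ differs from all static observations and from all outputs so obtained for earlier words.

The first requirement leaves a nonempty interval. The second excludes finitely many numbers, because readable observations are injective. By (A2), different readable observations with the same domain differ at every point of it. Hence the output $o(v(\rho))$ determines the pair $(\rho,o)$.

If $J(w)=\{c\}$, put $v(w)=c$. Define
$$f(y,a)=v\big((y,a)\big),\qquad f\big(o(v(\rho)),a\big)=v\big(\rho\,(o,a)\big)\tag{5}$$
for static $y$, live $\rho$, and readable $o$ with domain $J(\rho)$. Put $f=1$ elsewhere. Each word on the right of (5) is live or has a point as its cell, so $f$ is well defined. It is a controller by (S1).

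We claim that $s$ occurs under $\sigma$ exactly when $\lambda_s>0$, and that its configuration $(x_s,I,\rho)$ then satisfies $\lambda_s\in I$, with $\lambda_s=v(\rho)$ if $\rho\ne\epsilon$. This holds for $\epsilon$. Assume it for an occurring string $s$.

By (5), site $i$ issues the command $v(w_i)$. The least command is $v(w)$. For addresses in different cells this follows from the order of cells. Addresses in the same gap are siblings by (iii), and their values are ordered as their keys. Therefore
$$\lambda_{sa}=\lambda_s\wedge v(w)\wedge h(x_{sa})\in I'.$$
Suppose $I'$ is a gap. If $I'=J(w)$, then $v(w)<\lambda_s$, either because $J(w)<I$ or because $w$ was listed after its parent $\rho$ in the same gap. So $\lambda_{sa}=v(w)$. If $I'<J(w)$, then $\lambda_{sa}=\lambda_s=v(\rho)$.

This proves the claim, and (A3) gives $T_f=T_\sigma$. If there are finitely many live words, then $f$ has finite range.

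*From a controller to a strategy.* Let $f$ be arbitrary. The set $B=\{f(y,a):y\in Y_0,\ a\in E\}$ has at most $|Y_0||E|$ elements. By (A4), there is an increasing bijection $\varphi$ of $[0,1]$ that fixes $\Gamma_0$ pointwise and satisfies $B\subseteq\varphi(\Gamma)$. Let $[\alpha]$ denote the cell containing $\varphi^{-1}(\alpha)$. The map $\alpha\mapsto[\alpha]$ preserves minima.

For a static observation $y$, define $y^\varphi$ as follows. If $y=m(c)$ with $m$ and $c$ as in (A5), put $y^\varphi=m(\varphi(c))$. Otherwise put $y^\varphi=y$. In the first case, (A5) shows that $y$ determines $c$. Then (A2) shows that $y$ determines $m$ on the surrounding gap of $\Gamma_0$. So $y^\varphi$ is well defined. By (A1) and (A5),
$$y^\varphi=y\quad(y\in Y_0),\qquad m(c)^\varphi=m(\varphi(c))\quad(m\text{ any curve},\ 0\ne c\in\Gamma).\tag{6}$$

We next define a number $t(w)$ for each word, starting with $t(\epsilon)=1$. For $w=\rho\,(o,a)$, define a *candidate* in two cases:

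- if $o$ is static, the candidate is $f(o^\varphi,a)$;
- if $o$ is readable with domain $[t(\rho)]$, the candidate is $f(m(t(\rho)),a)$, where $m$ is a curve restricting to $o$.

By (A2), the choice of $m$ does not matter. Let $t(w)$ be the candidate if it exists and is less than $t(\rho)$. Let $t(w)=1$ otherwise.

Put $J(w)=[t(w)]$, and let the rank of $w$ be one plus the number of its siblings with smaller $t$. Condition (S1) holds because $t(w)\ge u(a)$ and $u(a)\in\Gamma_0$. Condition (S2) holds because $B\subseteq\varphi(\Gamma)$.

We claim that $s$ occurs exactly when $\lambda_s>0$, and that its configuration is then $(x_s,[\lambda_s],\rho)$, with $\lambda_s=t(\rho)$ if $\rho\ne\epsilon$. This holds for $\epsilon$. Assume it for an occurring string $s$, and let $\alpha_i=f(M_i(q_s),a)$.

If $o_i$ is static, then $M_i(q_s)=o_i^\varphi$ by (6) and (A1), so $t(w_i)=\alpha_i$. If $o_i$ is readable, then $t(w_i)=\alpha_i$ when $\alpha_i<\lambda_s$, and $t(w_i)=1$ otherwise. In both cases $\lambda_s\wedge t(w_i)=\lambda_s\wedge\alpha_i$. Thus
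$$\lambda_{sa}=\lambda_s\wedge h(x_{sa})\wedge\bigwedge_i t(w_i),$$
and so $[\lambda_{sa}]=I'$.

Suppose $I'$ is a gap. If $I'=J(w)$, then (iii) and the ranks show that $t(w)$ is the least of the $t(w_i)$. Moreover $t(w)<\lambda_s$. For $\rho\ne\epsilon$ this follows from the definition of $t$, and for $\rho=\epsilon$ it follows from $J(w)<I$. Hence $\lambda_{sa}=t(w)$. If $I'<J(w)$, then $\lambda_{sa}=\lambda_s=t(\rho)$. This proves the claim.

Since $\varphi$ preserves the cells of $\Gamma_0$, property (A3) gives $T_\sigma=T_f$. Finally, along the nonempty prefixes of a live word, the values of $t$ are strictly decreasing values of $f$. If $f$ has finite range, live words therefore have bounded length, and there are finitely many of them. ∎

*Proof of Proposition 1:* Given $f$, put
$$v(\epsilon)=1,\qquad v(wa)=v(w)\wedge f(v(w),a)\quad(w\in E_c^*,\ a\in E_c).\tag{7}$$
Every uncontrollable event receives the command $1$. By (2), $\lambda_s=v(\pi(s))$ whenever $x_s\ne0$. Hence the support of $L_f$ is $L(S)$ for $S(w)=\{a:v(wa)>0\}$.

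Conversely, given $S$, choose distinct numbers $\beta(w)\in(0,1]$ with $\beta(\epsilon)=1$ and $\beta(wa)<\beta(w)$. Put $f(\beta(w),a)=\beta(wa)$ for $a\in S(w)$, and $f(y,a)=u(a)$ in all other cases. By (2), $\lambda_s=\beta(\pi(s))$ on $L(S)$ and $\lambda_s=0$ elsewhere. The range of $f$ is finite if only finitely many sets $S(w)$ are nonempty. ∎

The next proof uses two standard results.

*Fact 1* [10]: A μ-calculus formula holds at a node exactly when Verifier wins its evaluation game there. This is a parity game on pairs of a node and a subformula, with priorities depending only on the subformula. The node changes only at modal subformulas.

*Fact 2* [27] (see also [10]): Consider a two-way alternating parity automaton on full trees of finite degree. Let $z$ bound its description length, its alphabet size, and the degree. Its nonemptiness is decidable in time $2^{\mathrm{poly}(z)}$. If it accepts a tree, it accepts one with at most $2^{\mathrm{poly}(z)}$ distinct labeled subtrees.

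*Proof of Theorem 3:* Regard $\sigma$ as a labeling of the full tree $\Delta^*$, with a special label at the root. We construct a two-way alternating parity automaton accepting exactly the strategies whose behavior meets the specification.

One component checks (S1), (S2), and that only the root has the special label. The other simulates the evaluation game on $T_\sigma$. It represents the configuration $(x,I,\rho)$ and the subformula $\psi$ by being at node $\rho$ in state $(x,I,\psi)$. Boolean and fixed-point moves leave the node unchanged. Predicates are evaluated from $(x,I)$.

At a subformula $\langle a\rangle\psi$ or $[a]\psi$, Verifier announces the labels of the $d$ addresses. Refuter may challenge one announcement. The automaton then visits that address, which is a child of the present node or of the root, and accepts exactly when the announcement was correct.

If there is no challenge, the announcements determine $I'$ and the case of (3). When $I'=\{0\}$, the automaton accepts for $[a]\psi$ and rejects for $\langle a\rangle\psi$. Otherwise it enters the state $(x\circ a,I',\psi)$ at $\rho'$. For truthful announcements, property (iii) shows that this node is the present node, one of its children, or the root. Announcements contradicting (iii) are rejected.

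Every auxiliary walk is finite, and its states receive the least significant priority. A false announcement loses for Verifier, and a challenge to a true one loses for Refuter. By Fact 1, the automaton therefore accepts the desired strategies. Theorem 2 and Fact 2 decide the first question.

For the second question, add the requirement that every infinite branch of $\Delta^*$ contain a nonempty word whose cell is a point. By König's lemma, this says that there are finitely many live words.

Now assume max-min sensors and threshold predicates. Let $\Gamma_0$ consist of $\Gamma_G$, the sensor entries, and the thresholds in $[0,1]$. Since $m_{i,x}(\lambda)=\lambda\cdot(x\circ C_i)$, each coordinate of a curve is, on a gap, either $\lambda$ or a constant in $\Gamma_0$. Thus (A1)–(A3) hold. Comparing heights of outputs shows that (A5) holds for every choice of the additional points. Furthermore,
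$$|X|\le|\Gamma_0|^n,\quad |Y_0|\le d|X||\Gamma_0|,\quad |\Gamma|\le|\Gamma_0|(1+|Y_0||E|),\quad |\Delta|\le2d|X||\Gamma||E|.$$
There are at most $(2|\Gamma||\Delta|)^d$ announcements. The automaton thus has singly exponential size and can be built in singly exponential time. Fact 2 gives the 2EXPTIME bound.

Finally, suppose the second answer is positive. By Fact 2, some successful strategy has finitely many live words and at most $H$ distinct labeled subtrees, where $H$ is doubly exponential. A live word has length at most $H$, since a repeated subtree along it would produce infinitely many live words.

Call two live words equivalent if they have the same length, last letter, and labeled subtree. There are at most $H^2|\Delta|$ classes. Equivalent words have the same key. Their corresponding children are either equivalent live words or have the same point as their cell. We may therefore choose one value $v$ per class in the first construction of Theorem 2, again by increasing length and decreasing key. Definition (5) and its verification remain valid. The resulting controller has at most $H^2|\Delta|+|\Gamma|$ values. ∎

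To prove Theorem 4, we translate programs into plants. A *program* has finitely many locations, one of them initial, and a nonempty finite set of Boolean variables, initially zero. Each location carries one of the following:

- an assignment of a constant to a variable, followed by a jump;
- a jump determined by the value of one variable;
- a *hidden choice* between two locations;
- an *offer* of some controllable events, each with a next location;
- the terminal instruction *accept* or *reject*.

A supervisor sees the controllable events that have occurred and decides which ones are enabled. It *wins* if every maximal run that it permits is finite and ends at *accept*. In particular, it loses if it enables none of the events at an offer that is reached.

*Lemma 2:* From a program with $l$ locations and $r$ variables one can construct in polynomial time a crisp plant with $l(2r+1)$ crisp states and at most $2l$ uncontrollable events, and a threshold predicate $N$, with the following property. A controller using the height sensor stabilizes the plant to $N$ if and only if a supervisor corresponding to it under Proposition 1 wins.

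*Proof:* The crisp states are $(j,z,b)$ and $(j,*)$, where $j$ is a location, $z$ is a variable, and $b\in\{0,1\}$. A program state at location $j$ is represented by the indicator vector of the triples $(j,z,b)$ in which $b$ is the value of $z$. To *move* from $j$ to $j'$ means to map every crisp state with first component $j$ to its counterpart with first component $j'$.

A hidden choice has two uncontrollable events of its own, which perform the two moves. An assignment has one, which performs the move and overwrites the last component for the assigned variable. A test of $z$ at $j$ has two. Its event for outcome $b$ moves to the corresponding location $j_b$ and also maps $(j,z,1-b)$ to $(j_b,*)$. A controllable event performs the specified move at each location that offers it. All other matrix entries are zero.

Let $N$ consist of the fuzzy states that are positive at some $(j,*)$ or at some crisp state of an accepting location. Every reachable vector is supported on a single location, so a trajectory cannot leave $N$. A trajectory that takes the wrong outcome of a test enters $N$ at once. The other trajectories are exactly the program runs, and they enter $N$ only at *accept*. ∎

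*Proof of Theorem 4:* 1) Alternating exponential space equals 2EXPTIME [7]. Fix an alternating machine for a 2EXPTIME-complete language. We may assume that it halts on every branch and uses $2^k$ cells, where $k$ is polynomial in the input length. We may also assume that it has two moves $e_0,e_1$ for each nonhalting state and scanned symbol.

The program stores the machine state, a $k$-bit head position $p$, a $k$-bit address $j$, and a symbol $c$. It first selects $j$ by hidden choices and sets $c$ to the initial content of cell $j$. It then repeats these steps.

- If the machine state is halting, accept or reject accordingly.
- Offer one event for each tape symbol. The event $\gamma$ that occurs is a claim about the scanned cell. Reject if $p=j$ and $\gamma\ne c$.
- In an existential state, offer $e_0$ and $e_1$. In a universal state, make a hidden choice between offering only $e_0$ and offering only $e_1$.
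- Apply the selected move for the symbol $\gamma$. Update $c$ if $p=j$, then update the machine state and $p$ modulo $2^k$.

This program has polynomial size.

Suppose the machine accepts. The supervisor reconstructs the machine configuration from the events seen. It enables the true claim, an accepting move at existential states, and both moves at universal states. It enables nothing after words outside this finite computation tree. This supervisor wins, so Proposition 1 and Lemma 2 give a stabilizing controller with finite range.

Conversely, suppose some controller stabilizes, and let $S$ be the corresponding winning supervisor. Consider a permitted word $w$ of true claims and moves that ends after a complete round. It is the projection of a run for every value of $j$. If the machine has halted after $w$, it has accepted. Otherwise $S(w)$ contains a claim $\gamma$, since the run would deadlock without one. This claim is true, as we see by taking $j$ to be the head position. For the same reason of deadlock, $S(w\gamma)$ contains at least one move at an existential state and both moves at a universal state. As the machine halts on every branch, these words contain an accepting computation tree.

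2) Use the following program. It selects a $k$-bit address $j$ by hidden choices. For $p=0,\dots,2^k-1$, it makes a hidden choice between offering only $e_0$ and offering only $e_1$, and stores the event if $p=j$. Then, for $p=0,\dots,2^k-1$ again, it offers both events, and rejects if $p=j$ and the event differs from the stored one. Finally it accepts.

This needs $O(k)$ locations and variables. A supervisor wins exactly when it permits every $w\in\{e_0,e_1\}^{2^k}$ in the first phase and, at each step of the second, enables just the corresponding letter of $w$. Such a supervisor need enable nothing afterwards, so a solution with finite range exists.

For any solution $f$, equation (7) shows that the continuations permitted after $w$ depend only on $v(w)$. The $2^{2^k}$ numbers $v(w)$ are therefore distinct. Each is a minimum of finitely many commands, and so is itself a command. ∎

*Proof of Corollary 2:* Since $K$ is nonincreasing along strings, the condition $\sup_s|L_f(s)-K(s)|\le\eta$ is equivalent to the following two conditions at each node $s$ of $T_f$:

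- $|h(q_s)-K(s)|\le\eta$;
- $sa$ is a node whenever $K(sa)>\eta$.

The automaton for $K$ reaches finitely many vectors. These conditions are therefore expressed by a finite system of greatest fixed points over threshold predicates. By Theorem 3, their solvability is decidable for each rational $\eta>0$.

Consider the elements of $\Gamma_G$, the sensor entries, and the numbers $\kappa\pm\eta$, where $\kappa$ ranges over the values of $K$. Their relative order changes only at finitely many computable rational values of $\eta$, which we call critical. Suppose $\eta$ and $\eta'$ lie in one open interval of positive numbers with no critical value. Then some increasing bijection $\varphi$ of $[0,1]$ fixes the plant and sensor data and carries the thresholds for $\eta$ to those for $\eta'$.

The map $\varphi$ commutes with maximum and minimum. Hence $f'(\varphi(y),a)=\varphi(f(y,a))$ defines a controller with $L_{f'}=\varphi\circ L_f$. Solvability is thus constant on each such interval, and it is monotone in $\eta$. The infimum is consequently $0$ or a critical value, and testing one rational number in each interval finds it. ∎

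*Proof of Theorem 5:* We use the following result of Krob [11], proved directly in [1]. For a nondeterministic finite automaton with integer transition weights, it is undecidable whether every word has an accepting run of total weight at most $0$.

Let such an automaton be given. We may assume that it has one initial state. By adding a nonaccepting sink, we may also assume that each state has a transition on each letter.

The plant has a crisp state for each automaton state $z$ and for each pair $(z,a)$, where $a$ is a letter. It has four further crisp states $A$, $R$, $R'$, and $F$. The initial vector is the indicator of the initial automaton state. The events are as follows, and all unlisted entries and gains are zero.

- Each letter $a$ is controllable and maps $z$ to $(z,a)$.
- Each transition from $z$ to $z'$ on $a$ is an uncontrollable event mapping $(z,a)$ to $z'$. Its gain is the weight of the transition.
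- The controllable event *stop* maps accepting automaton states to $A$ and the other automaton states to $R$.
- The controllable event *pad* maps $A$ to $A$ and $R$ to $R'$. An uncontrollable event of gain $1$ maps $R'$ to $R$.
- The controllable event *end* maps $A$ and $R$ to $F$.

Let $N=\{q:q(F)>0\}$.

Suppose a word $w$ has no accepting run of weight at most $0$. Take the supervisor that permits only the prefixes of $w\cdot\textit{stop}\cdot\textit{pad}^{\,r}\cdot\textit{end}$. Every maximal trajectory follows a run on $w$ and ends at $F$. Its gain is the weight of the run if the run is accepting, and that weight plus $r$ otherwise. For large $r$, all these gains are positive. Proposition 1 gives a controller with finite range that stabilizes profitably.

Conversely, suppose some controller stabilizes profitably. Choose a maximal trajectory. It ends at $F$, so its projection has the form $w\cdot\textit{stop}\cdot\textit{pad}^{\,r}\cdot\textit{end}$. By Proposition 1, every feasible string with this projection is permitted. Each accepting run on $w$ yields such a string, with gain equal to the weight of the run. Hence all accepting runs on $w$ have positive weight.

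Profitable stabilization, with or without the restriction to finite range, is thus possible exactly when some word has no accepting run of weight at most $0$. ∎
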